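# Discounted Inverse: The Complexity of Optimal Distinct Counting under User Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under user differential privacy (user-DP), a mechanism is down neighborhood optimal if, on every instance, it competes with the best mechanism tailored to that instance and to those obtained by deleting a few users. Fang, Dong, and Yi achieved this for all monotonic functions in super-polynomial time, and asked whether polynomial time suffices for distinct count and maximum frequency. We show that the complexity of optimal distinct counting is $N^{\Theta(1/\varepsilon)}$, where $N$ is the data size and $\varepsilon$ is the privacy budget. Our mechanism is polynomial for every fixed $\varepsilon$, has the optimal neighborhood radius, and handles distinct counts over all select-project-join-union queries. Its exponent is optimal up to a constant factor under Gap-ETH. The main tools are a relaxation of inverse sensitivity that prices sets of users exponentially in their size, and an entropy bound showing that only polynomially many sets matter. Maximum frequency behaves in the opposite way. When each tuple has one contributor, the optimal radius is intractable under ETH even for fixed $\varepsilon$, but one more logarithmic factor in the radius gives time polynomial in both $N$ and $1/\varepsilon$.

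## CCS CONCEPTS

• **Security and privacy → Database and storage security.**

## KEYWORDS

Differential privacy; Distinct count; Instance optimality; Computational complexity

## 1 INTRODUCTION

When one person can contribute any amount of data, the worst-case sensitivity of a query says little about how accurately it can be answered privately. A useful mechanism must adapt to the instance. The Shifted Inverse mechanism of Fang, Dong, and Yi [18] does so for every monotonic function: its error is at most the change caused by deleting logarithmically many users. It has since become a building block for the private evaluation of arbitrary functions [26].

The mechanism searches over all small sets of users. For sums and quantiles, linear programming can replace this search [18]. No replacement has been known for queries that eliminate duplicates, starting with `COUNT(DISTINCT)`. This paper determines how much time such queries require.

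### 1.1 The User-DP Model

We adopt the model of [18]. A *group* is a nonempty set of at most $\ell$ users. An *instance* $V$ assigns to each group $x$ a multiset $V(x)$ of values, which its members contribute jointly. The size $N=|V|=\sum_x|V(x)|$ is finite, and $\mathcal U_V$ is the set of users who contribute something.

Write $V'\preceq V$ if $V'(x)\subseteq V(x)$ for all $x$. If, in addition, the two differ only on groups containing one user $u$, then $V'$ is a *down neighbor* of $V$ with *witness* $u$. Two instances are *neighbors* if one is a down neighbor of the other, and $d(\cdot,\cdot)$ is the resulting path distance. For a set $T$ of users, $V-T$ is obtained by emptying every group that meets $T$.

### 1.2 Distinct Count and Maximum Frequency

Let $\psi_i(V)$ be the total multiplicity of the value $i$ in $V$. We study

$$F_0(V)=|\{i:\psi_i(V)>0\}|\qquad\text{and}\qquad F_\infty(V)=\max_i\psi_i(V).$$

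Both are *monotonic*: $V'\preceq V$ implies $f(V')\le f(V)$. As in [18], the function under study takes values in $[D]=\{0,\dots,D\}$ for a public $D$. We assume $D\ge4$ and $0<\varepsilon\le\frac12$ throughout.

The function $F_0$ covers a large class of queries. Given a join over a database with foreign keys, let $V(x)$ list the projections of the join results that reference the users $x$ [18, Appendix A]. A selection discards some of these tuples, and a union merges two instances. Thus $F_0$ expresses the distinct count of any select-project-join-union query, with $\ell$ depending only on the query.

### 1.3 The Cost of Down Neighborhood Optimality

Define the largest drop caused by $j$ users as

$$\Delta_j(V)=\max_{|T|\le j}\big(f(V)-f(V-T)\big).$$

Shifted Inverse has error at most $\Delta_\rho(V)$ for $\rho=O(\frac1\varepsilon\log D)$. It is therefore *$(\rho,c)$-down neighborhood optimal* with a logarithmic ratio $c$: its error is within a factor $c$ of the best error achievable on the sub-instances of $V$ within distance $\rho$ (see Section 3.2). It runs in time $N^{O(\log D/\varepsilon)}$.

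For $F_0$, computing $\Delta_j$ is the densest $j$-subhypergraph problem already when $\ell=1$, and the natural relaxations are far from tight. Let the users be the vertices of the complete graph $K_n$, each holding the names of its incident edges. Then $\Delta_\rho\le\rho^2/2$. Yet the linear program of [18] can delete a $j/n$ fraction of every user, which removes $j(n-1)/2$ values. Truncating each user's contribution [24] also gives error $\Omega(n)$ here. These efficient mechanisms thus have error $\Omega(\sqrt N)$ where polylogarithmic error is possible.

Whether optimality can be achieved in polynomial time for $F_0$ and $F_\infty$ is the first open problem in [18, Section 7].

### 1.4 Our Results

We design a mechanism, `DiscountedInverse` (Section 4), instantiate it for both functions (Section 5), and prove lower bounds (Section 6).

1. **Distinct count, upper bound.** There is an $\varepsilon$-DP mechanism with $\rho=O(\frac1\varepsilon\log D)$ and $c=O(\sqrt{\log D})$ that runs in time $(N\log D)^{O(\log(2\ell)/\varepsilon)}$ (Theorem 5.6). Its error is also at most $16\Delta_\rho(V)$. For fixed $\varepsilon$ and $\ell$, it therefore matches the guarantee of exhaustive search up to constants, in polynomial time.

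2. **Distinct count, lower bound.** Under Gap-ETH, time $N^{\Omega(1/\varepsilon)}$ is necessary for every small constant $\varepsilon$, even for $\ell=1$ and arbitrary polylogarithmic $\rho$ and $c$. Under ETH, no such mechanism is polynomial in $N$, $1/\varepsilon$, and $\log D$ jointly, which is the stricter sense of polynomial time used in [18] (Theorem 6.3).

3. **Maximum frequency.** For $\ell=1$, we achieve $\rho=O(\frac1\varepsilon\log D\log N)$ and $c=O(\log D\log N)$ in time polynomial in $N$, $1/\varepsilon$, and $\log D$ (Theorem 5.7). Under ETH, radius $O(\frac1\varepsilon\log D)$ is impossible in polynomial time for every fixed $\varepsilon$ and every finite $c$ (Theorem 6.4).

**Table 1: Time needed for down neighborhood optimality with a polylogarithmic ratio, for $\ell=1$ and $D=N^{O(1)}$. Lower bounds are conditional.**

| Function | Radius $O(\frac1\varepsilon\log D)$ | Radius $O(\frac1\varepsilon\log^2D)$ |
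|---|---|---|
| $F_0$ | $N^{\Theta(1/\varepsilon)}$ | $N^{\Theta(1/\varepsilon)}$ |
| $F_\infty$ | super-polynomial for fixed $\varepsilon$ | $\mathrm{poly}(N,1/\varepsilon)$ |

The constant in our exponent is large, and we make no claim of practicality.

## 2 RELATED WORK

Earlier polynomial-time mechanisms for distinct count include the recursive mechanism [10], R2T [14], and the flow-based mechanism of Knop and Steinke [24]. Their guarantees depend on the number of values in which a user participates, whether or not other users also hold them. As the complete graph shows, this can exceed $\Delta_\rho$ polynomially. The efficient mechanisms for $F_0$ and $F_\infty$ in [18] have no optimality guarantee.

Linder et al. [26] extend Shifted Inverse to arbitrary black-box functions, and prove that super-polynomially many queries are needed in that setting. Afzali et al. [1] treat high-dimensional black boxes. Brown et al. [6] evaluate monotone statistics in polynomial time for fixed $\varepsilon$, but measure accuracy against random subsamples that omit a constant fraction of the users. Known computational barriers include cryptographic hardness for answering many queries [32] and space lower bounds for user-level distinct counting in streams [17]. Ours concern the time needed to release one number.

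We use several existing ideas. Inverse sensitivity is studied in [2], and convex relaxations of it appear in [18, 21]. Exponential discounting comes from smooth sensitivity [31]. Our release step combines a threshold scan, as in [15], with the maximum of several underestimates, as in [14], and the random stopping of Liu and Talwar [27]. Lemma 5.4 is related to the fractional edge cover bounds of [3, 19, 30] and uses the prefix enumeration of [19]. Those bounds count the occurrences of a fixed pattern, whereas we must count all patterns at once with only a single-exponential loss.

Our main lower bound builds on randomized graph products [4] and hardness proofs for densest subgraph [5, 9, 29]. The closest is [29], which turns small complete bipartite subgraphs into hyperedges under a planted clique assumption.

## 3 PRELIMINARIES

### 3.1 Differential Privacy

A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(V)\in S]\le e^\varepsilon\Pr[M(V')\in S]$ for all neighbors $V,V'$ and all $S$. At distance $k$ the factor is $e^{\varepsilon k}$, which is called group privacy. We use the following standard mechanism.

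**Theorem 3.1 (AboveThreshold [16]).** *Let $Q_1,Q_2,\dots$ each change by at most $s$ between neighbors, and let $\theta$ be public. Draw independent $\xi\sim\mathrm{Lap}(2s/\varepsilon')$ and $\xi_k\sim\mathrm{Lap}(4s/\varepsilon')$. Releasing the first $k$ with $Q_k(V)+\xi_k\le\theta+\xi$ is $\varepsilon'$-DP.*

### 3.2 Down Neighborhood Optimality

With $M'$ ranging over all $\varepsilon$-DP mechanisms, let

$$\mathcal L(V,\rho)=\inf_{M'}\ \max_{\bar V\preceq V,\ d(V,\bar V)\le\rho}\ \inf\Big\{\zeta:\Pr\big[|M'(\bar V)-f(\bar V)|\le\zeta\big]\ge\tfrac23\Big\}.$$

**Definition 1 ([14, 18]).** An $\varepsilon$-DP mechanism $M$ is *$(\rho,c)$-down neighborhood optimal* if $\Pr[|M(V)-f(V)|\le c\,\mathcal L(V,\rho)]\ge\frac23$ for every $V$.

**Lemma 3.2.** *For monotonic $f$, we have $\mathcal L(V,\rho)\le\Delta_\rho(V)$, and $\Delta_j(V)\le(2+8\varepsilon j)\,\mathcal L(V,\rho)$ for all $j\le\rho$.*

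*Proof.* If $\bar V\preceq V$ is within distance $\rho$, the witnesses along a shortest path form a set $T$ with $|T|\le\rho$ and $V-T\preceq\bar V$. So the constant mechanism $M'\equiv f(V)$ proves the first claim.

Let $k=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$. Two instances of the neighborhood at distance at most $k$ have values within $2\mathcal L(V,\rho)$. Otherwise some $M'$ would put mass $\frac23$ on disjoint intervals on the two instances, which requires $e^{\varepsilon k}\ge2$. Now delete $j$ users in $\lceil j/k\rceil\le1+4\varepsilon j$ batches. □

**Remark.** Any finite $c$ requires $\rho=\Omega(\frac1\varepsilon\log D)$, by the usual packing argument (cf. [26]). For $F_0$, let each of $\rho+1$ users hold $1,\dots,z$. For $F_\infty$, let each hold $z$ copies of a value of its own. Then $\mathcal L=0$, so the output must be $z$ with probability $\frac23$. Comparing with the empty instance for $z=1,\dots,D$ gives $e^{\varepsilon(\rho+1)}\ge2D/3$.

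## 4 A MECHANISM BASED ON DISCOUNTED COSTS

### 4.1 The Mechanism

Inverse sensitivity measures the number of users whose deletion brings $f$ down to $y$. Its linear relaxation fails because a small fraction of a huge deletion is cheap. We will instead charge $\lambda^{|T|}$ for deleting $T$, with $\lambda$ slightly above $1$. Huge deletions then remain expensive even in small fractions. One additional user multiplies the price by only $\lambda$, so the logarithm of the optimal price has low sensitivity.

Fix the parameters

$$q=1+\Big\lceil\frac{192}\varepsilon\Big\rceil,\quad\lambda=\frac q{q-1},\quad m=\lceil\log_2D\rceil+1,\quad\Gamma=200\sqrt m,\quad\theta=\tfrac14\ln(400m).$$

Note that $1/q\le\ln\lambda\le\varepsilon/192$.

A *cost function* assigns a number $C(V,y)\ge1$ to each instance and each integer $y\ge0$, with $C(V,y)=1$ whenever $y\ge f(V)$. We need two properties.

1. **(Smoothness)** If $V'$ is a down neighbor of $V$, then $C(V',y)\le C(V,y)\le\lambda C(V',y)$ for all $y$.
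2. **(Growth at scale $g\ge0$ on $V$)** For all integers $0\le y<f(V)-g$,
$$C(V,y)^2\ge\Gamma\cdot\min\Big\{y+1,\ \frac{f(V)-y}g\Big\}.$$

A positive number divided by zero is read as $\infty$.

The mechanism scans upward until the cost becomes small. The right step size is about $g$, which is unknown. Every step size is likely to give an underestimate, so we try random step sizes and keep the largest answer.

> **Algorithm 1:** `Scan`
> **Input:** The instance $V$ and a step size $h$
> Draw $\xi\sim\mathrm{Lap}(1/16)$;
> **for** $y=0,h,2h,\dots$ **do**
> &emsp;Draw $\xi_y\sim\mathrm{Lap}(1/8)$;
> &emsp;**if** $y\ge D$ or $\ln C(V,y)+\xi_y\le\theta+\xi$ **then return** $\max\{0,\,y-h+1\}$;

> **Algorithm 2:** `DiscountedInverse`
> **Input:** The instance $V$, a cost function $C$, and the parameters $D,\varepsilon$
> **repeat**
> &emsp;Draw $h$ uniformly from $\{1,2,4,\dots,2^{m-1}\}$ and run `Scan`$(V,h)$;
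> **until** an independent coin of bias $\gamma=1/(20m)$ shows heads;
> **return** the largest value returned by any scan;

### 4.2 Analysis

**Lemma 4.1.** *If $C$ is smooth, then* `DiscountedInverse` *is $\frac\varepsilon2$-DP.*

*Proof.* By Theorem 3.1 with $s=\varepsilon/192$, the result $X$ of one iteration is $\frac\varepsilon6$-DP. We follow [27]. Summing over the number of iterations, the final output is at most $r$ with probability $\gamma F/(1-(1-\gamma)F)$, where $F=\Pr[X\le r]$. So it equals $r$ with probability

$$\frac{\gamma\Pr[X=r]}{\big(\gamma+(1-\gamma)\Pr[X>r]\big)\big(\gamma+(1-\gamma)\Pr[X\ge r]\big)}.$$

Each of the three factors changes by a factor of at most $e^{\varepsilon/6}$ between neighbors. □

**Lemma 4.2.** *If $C$ grows at scale $g$ on $V$, then the output lies in $[f(V)-4g,\,f(V)]$ with probability at least $\frac56$.*

*Proof.* Write $f=f(V)$. The variable $\xi-\xi_y$ is symmetric, and for $a\ge0$,

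$$\Pr[\xi-\xi_y\ge a]\le\tfrac12e^{-8a}+\tfrac12e^{-4a}\le e^{-4a}.\tag{1}$$

The final bound is trivial for $a<0$.

A scan returns more than $f$ only if it passes the first grid point $y\ge f$. There $C=1$, so this has probability at most $e^{-4\theta}=1/(400m)$. The expected number of scans is $20m$. Hence the output exceeds $f$ with probability at most $\frac1{20}$.

Let $h\ge1$ be the least power of two exceeding $g$. If $h>2^{m-1}$, then $g\ge D$ and the lower bound is trivial. Otherwise, the probability that no scan uses $h$ is

$$\frac{\gamma(1-1/m)}{1-(1-\gamma)(1-1/m)}\le\gamma m=\frac1{20}.$$

Consider the first scan that uses $h$. By (1) and growth, it stops at a given grid point $y\le f-h$ with probability at most

$$\frac{400m}{C(V,y)^4}\le\frac1{100}\Big(\frac1{(y+1)^2}+\frac{g^2}{(f-y)^2}\Big).$$

These grid points are at distances at least $h,2h,3h,\dots$ from $f$, so the probabilities sum to at most $\frac2{100}\cdot\frac{\pi^2}6<\frac1{30}$. If the scan stops at none of them, it returns at least $f-2(h-1)\ge f-4g$. The three failure probabilities sum to less than $\frac16$. □

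### 4.3 Implementation

We will compute the costs by a randomized algorithm. A folklore mixing step preserves pure DP despite its failures.

**Theorem 4.3.** *Let $f\in\{F_0,F_\infty\}$, let $C$ be a smooth cost function, and let $\delta=\varepsilon/(80(D+1))$. Suppose an algorithm computes all $C(V,y)$ with $y<f(V)$, failing with probability at most $\delta/2$. Then one call to it and $\mathrm{poly}(N,1/\varepsilon,\log D)$ further time give an $\varepsilon$-DP mechanism $M$ such that*

$$\Pr\big[f(V)-4g\le M(V)\le f(V)\big]\ge\tfrac23$$

*whenever $C$ grows at scale $g$ on $V$.*

*Proof.* A scan visits at most $f(V)\le N$ points below $f(V)$. Given $\xi$, its remaining number of steps is a truncated geometric variable, which we sample directly. Stop after $O(m\log\frac1\delta)$ scans, and sample with polynomially many bits of precision. The resulting algorithm has outputs in $[D]$ and is within total variation distance $\delta$ of `DiscountedInverse` on every instance.

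Let $M$ run this algorithm with probability $\frac9{10}$, and otherwise output a uniform element of $[D]$. Let $M^*$ be the same mixture using the exact `DiscountedInverse`. Then $M^*$ is $\frac\varepsilon2$-DP and gives every output probability at least $1/(10(D+1))$. Consequently

$$\frac{\Pr[M(V)=r]}{\Pr[M^*(V)=r]}\in\Big[1-\frac\varepsilon8,\,1+\frac\varepsilon8\Big]\subseteq\big[e^{-\varepsilon/4},e^{\varepsilon/4}\big],$$

so $M$ is $\varepsilon$-DP. It succeeds with probability at least $\frac56-\frac1{10}-\delta>\frac23$. □

## 5 SPECIFIC FUNCTIONS

### 5.1 Distinct Count

Let $f=F_0$, and let $i$ range over the values present in $V$. Let $H_i=\{x:i\in V(x)\}$. A set $T$ *erases* $i$ if it meets every group in $H_i$. Thus $T$ erases exactly $f(V)-f(V-T)$ values.

For $y\ge0$, set the public size limit

$$t(y)=\big\lceil q\ln\big(8\Gamma(y+1)^2\big)\big\rceil,\qquad\text{so that}\quad\lambda^{t(y)}\ge8\Gamma(y+1)^2.$$

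A *column* is either a set $T\subseteq\mathcal U_V$ with $|T|<t(y)$, or a special symbol $\top$. By convention, $\top$ erases every value and $|\top|=t(y)$. Define $C(V,y)$ as the optimum of the following LP, which has a variable for each column:

$$\begin{aligned}
\text{minimize}\quad&\sum_T\lambda^{|T|}w_T\\
\text{subject to}\quad&z_i+\sum_{T\text{ erases }i}w_T\ge1\quad\forall i,\\
&\sum_iz_i\le y,\qquad\sum_Tw_T\ge1,\qquad w,z\ge0.
\end{aligned}\tag{2}$$

It is feasible by taking $w_\top=1$, and its value is at least $1$. For $y\ge f(V)$, the solution $w_\emptyset=1$, $z\equiv1$ has value $1$. So $C$ is a cost function. We first prove smoothness and growth, and then show how to solve the LP.

**Lemma 5.1.** *$C$ is smooth.*

*Proof.* Let $V'$ be a down neighbor of $V$ with witness $u$. Given a solution for $V$, replace each set $T$ by $T\cap\mathcal U_{V'}$ and discard the values absent from $V'$. This is feasible for $V'$ and costs no more.

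Given a solution for $V'$, move the weight of each set $T$ to $T\cup\{u\}$, or to $\top$ if the size reaches $t(y)$. Leave the old weight of $\top$ in place. The cost grows by a factor of at most $\lambda$. If $T$ erases $i$ in $V'$, then $T\cup\{u\}$ erases $i$ in $V$, because groups avoiding $u$ are unchanged. A value absent from $V'$ is erased by every column now in use. Their total weight is at least $1$, so we may set $z_i=0$ for it. □

Let $\rho=t(D)+\lceil q\Gamma\rceil=O(\frac1\varepsilon\log D)$, and define the discounted drop

$$\sigma(V)=\max_{0\le j\le\rho}\lambda^{-j}\Delta_j(V)\le\Delta_\rho(V).$$

**Lemma 5.2.** *On every $V$, the function $C$ grows at scale $\Gamma\sigma(V)$ and also at scale $4\Delta_\rho(V)$.*

*Proof.* Fix $y<f=f(V)$, and abbreviate $C=C(V,y)$ and $t=t(y)\le\rho$. Take an optimal solution of (2). Summing the constraints over $i$ gives

$$f-y\le\sum_{T\ne\top}w_T\Delta_{|T|}+w_\top f\le C\cdot\max\{\sigma,\ f\lambda^{-t}\}.$$

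Since $f\le(f-y)(y+1)$, it follows that

$$C\ge\min\big\{(f-y)/\sigma,\ \Gamma(y+1)\big\}.\tag{3}$$

Together with $C^2\ge C$, this proves growth at scale $\Gamma\sigma$.

For the second scale, we show that $C<\Gamma$ implies $f-y\le4\Delta_\rho$. Assume $C<\Gamma$. Then $w_\top\le1/(8(y+1)^2)$, so $w_\top f\le(f-y)/8$. If $W_i$ is the total weight of the columns other than $\top$ that erase $i$, we get

$$\sum_i\min\{1,W_i\}\ge\tfrac78(f-y).$$

Pick each column $T\ne\top$ independently with probability $1-e^{-w_T}$, and let $S$ be the union of those picked. The expected number of values erased by $S$ is at least

$$\sum_i(1-e^{-W_i})\ge(1-1/e)\cdot\tfrac78(f-y)\ge\tfrac12(f-y).$$

On the other hand, $\mathbf E[\lambda^{|S|}]\le\prod_T(1+w_T\lambda^{|T|})\le e^\Gamma$. By Markov's inequality, $\Pr[|S|>\rho]\le e^\Gamma\lambda^{-\rho}\le1/(4D)$. So the expected number of erased values is at most $\Delta_\rho+\frac14\le\Delta_\rho+\frac14(f-y)$. This gives $f-y\le4\Delta_\rho$.

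Therefore $C\ge\Gamma$ whenever $y<f-4\Delta_\rho$. Multiplying this inequality by (3) and using $\sigma\le4\Delta_\rho$ finishes the proof. □

**Which columns matter.** LP (2) has quasi-polynomially many columns. However, a user raises the price of a set by a fixed percentage, so the user is worth including only if it accounts for a fixed percentage of the benefit.

Formally, $u\in T$ is *critical* for $i$ if $T$ erases $i$ but $T\setminus\{u\}$ does not. Call $T$ *balanced* if there are weights $\mu_i\ge0$ on the values erased by $T$ such that

$$\sum_i\mu_i\le1\qquad\text{and}\qquad\sum_{i:\ u\text{ is critical for }i}\mu_i\ge\frac1q\quad\forall u\in T.$$

The empty set is balanced.

**Lemma 5.3.** *The value of (2) is unchanged if it is restricted to any family of columns that contains $\top$ and all balanced columns.*

*Proof.* The dual maximizes $b_0+\sum_ib_i-yb_*$ over nonnegative variables, subject to $b_i\le b_*$ for each value $i$ and

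$$b(T):=b_0+\sum_{i\text{ erased by }T}b_i\le\lambda^{|T|}\quad\text{for each column }T.$$

Suppose that the constraint of some column other than $\top$ is violated. Among those columns, let $T$ maximize $b(T)\lambda^{-|T|}$. Then $b(T\setminus\{u\})\le b(T)/\lambda$ for every $u\in T$, so

$$\sum_{i:\ u\text{ is critical for }i}b_i=b(T)-b(T\setminus\{u\})\ge b(T)/q.$$

The weights $\mu_i=b_i/b(T)$ show that $T$ is balanced, and its constraint is violated. Hence the restricted and full duals have the same feasible region, and strong duality applies. □

**Counting the balanced sets.** Given sets $e_1,\dots,e_N$, call $T$ *$\omega$-covered* if there are weights $\mu_i\ge0$, supported on those $e_i$ contained in $T$, with $\sum_i\mu_i\le\omega$ and $\sum_{i:u\in e_i}\mu_i\ge1$ for all $u\in T$. When $\ell=1$ and $e_i$ is the set of holders of $i$, balanced is the same as $q$-covered.

Rounding the weights writes such a set as a union of $O(\omega\log|T|)$ of the $e_i$. This bounds the number of sets only by $N^{O(\omega\log|T|)}$, which is super-polynomial. The following lemma removes the logarithm, and is the core of our algorithm.

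**Lemma 5.4.** *Let $e_1,\dots,e_N\subseteq\{u_1,\dots,u_n\}$. At most $e^t(N+1)^\omega$ sets of size at most $t$ are $\omega$-covered. For integer $\omega$, they can be listed in time $e^t(N+1)^\omega\cdot\mathrm{poly}(n,N,\omega)$.*

*Proof.* Let $\mathcal F$ be the family of these sets, and let $T$ be uniform in $\mathcal F$. Put $X_k=\mathbf 1[u_k\in T]$ and $p_k=\Pr[X_k=1\mid X_1,\dots,X_{k-1}]$. The chain rule for entropy and the inequality $(1-p)\ln\frac1{1-p}\le p$ give

$$\ln|\mathcal F|\le\sum_k\mathbf E\Big[p_k\ln\frac1{p_k}+p_k\Big]=\mathbf E\Big[\sum_{u_k\in T}\ln\frac1{p_k}\Big]+\mathbf E|T|.\tag{4}$$

For each $i$, define

$$Z_i=\prod_{u_k\in e_i}\frac{X_k}{p_k},$$

where $0/0=0$. Each factor has conditional expectation at most $1$ given the earlier bits, so $\mathbf E[Z_i]\le1$. Whenever $e_i\subseteq T$, we have $\ln Z_i=\sum_{u_k\in e_i}\ln\frac1{p_k}$.

Fix an outcome $T$, and let $\mu$ be its covering weights. Since every $\ln\frac1{p_k}$ is nonnegative,

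$$\sum_{u_k\in T}\ln\frac1{p_k}\le\sum_{i:e_i\subseteq T}\mu_i\ln Z_i\le\omega\ln\Big(1+\sum_{i=1}^NZ_i\Big).$$

The right side no longer involves $\mu$. By Jensen's inequality, its expectation is at most $\omega\ln(N+1)$. Substituting in (4) proves the bound.

For the listing, let $U_k=\{u_1,\dots,u_k\}$. Let $\mathcal F_k$ consist of the subsets of $U_k$ of size at most $t$ that are $\omega$-covered by the sets $e_i\cap U_k$. The bound applies to each $\mathcal F_k$. If $T\in\mathcal F_k$, the same weights show that $T\cap U_{k-1}\in\mathcal F_{k-1}$. Starting from $\mathcal F_0=\{\emptyset\}$, we therefore obtain $\mathcal F_k$ by testing $T$ and $T\cup\{u_k\}$ for each $T\in\mathcal F_{k-1}$. Each test is an LP with at most $N$ variables. □

For $\ell\ge2$, a value can be erased in many different ways. We reduce to the lemma above by random separation [7].

**Lemma 5.5.** *For any $t\ge1$ and $\delta'\in(0,\frac12)$, one can compute a family of sets that, with probability at least $1-\delta'$, contains every balanced set of size at most $t$. The time is $(6e\ell)^t(N+1)^{4q}\cdot\mathrm{poly}(N,\ell,t,q,\log\frac1{\delta'})$.*

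*Proof.* In one trial, put each user of $\mathcal U_V$ into a set $R$ independently with probability $1/(2\ell)$. Define

$$e_i=\{u:\ x\cap R=\{u\}\text{ for some }x\in H_i\},$$

and list all $4q$-covered sets of size at most $t$.

Fix a balanced $T$ with $|T|\le t$ and weights $\mu$. Condition on $T\subseteq R$, which has probability at least $(2\ell)^{-t}$. If $T$ erases $i$, then $e_i\subseteq T$: a group with $x\cap R=\{u\}$ must meet $T$, and can do so only at $u$.

If $u$ is critical for $i$, some $x\in H_i$ has $x\cap T=\{u\}$. With conditional probability at least $\frac12$, none of the other members of $x$ is in $R$, and then $u\in e_i$. Fix one such $x$ for each pair $(u,i)$, and call this event $E_{u,i}$.

Let $Y_u\in[0,1]$ be the $\mu$-weighted fraction of the values for which $E_{u,i}$ holds, among those for which $u$ is critical. Since $\mathbf E[Y_u]\ge\frac12$, we have $\Pr[Y_u\ge\frac14]\ge\frac13$. All these events are decreasing in $R\setminus T$. Harris's inequality [20] states that decreasing events in a product measure are positively correlated. So they hold simultaneously for all $u\in T$ with probability at least $3^{-t}$. In that case, the weights $4q\mu_i$ show that $T$ is $4q$-covered.

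Thus a trial lists each balanced set of size at most $t$ with probability at least $(6\ell)^{-t}$. It lists at most $e^t(N+1)^{4q}$ sets in total. Taking expectations, there are at most $Z=(6e\ell)^t(N+1)^{4q}$ such balanced sets. By a union bound, $\lceil(6\ell)^t\ln(Z/\delta')\rceil$ trials suffice. □

**Theorem 5.6.** *For distinct count, there is an $\varepsilon$-DP mechanism $M$ that runs in time $(N\log D)^{O(\log(2\ell)/\varepsilon)}$ and is $(\rho,O(\sqrt{\log D}))$-down neighborhood optimal, where $\rho=O(\frac1\varepsilon\log D)$. Moreover, with probability at least $\frac23$,*

$$F_0(V)-16\Delta_\rho(V)\le M(V)\le F_0(V).$$

*Proof.* We need $C(V,y)$ only for $y<f(V)\le N$. Apply Lemma 5.5 with $t=t(N)=O(\frac1\varepsilon\log(N\log D))$ and $\delta'=\delta/2$. For each $y$, solve (2) using $\top$ and the listed sets of size less than $t(y)$. By Lemma 5.3, all the values are correct with probability at least $1-\delta/2$. This takes the stated time.

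Theorem 4.3 and Lemmas 5.1 and 5.2 now give privacy and a one-sided error of at most $4\min\{\Gamma\sigma,4\Delta_\rho\}$. Finally, by Lemma 3.2,

$$\sigma(V)\le\max_{j\ge0}e^{-j/q}(2+8\varepsilon j)\,\mathcal L(V,\rho)\le(2+8\varepsilon q)\,\mathcal L(V,\rho),$$

and $\varepsilon q=O(1)$. □

### 5.2 Maximum Frequency

For $F_\infty$, one set of users must lower all frequencies at once. This is a covering problem, and we round it with the knapsack-cover technique of [8, 25].

**Theorem 5.7.** *For maximum frequency with $\ell=1$, there is an $\varepsilon$-DP mechanism that runs in time $\mathrm{poly}(N,1/\varepsilon,\log D)$. On instances of size $N\ge2$, it is down neighborhood optimal with $\rho=O(\frac1\varepsilon\log D\log N)$ and $c=O(\log D\log N)$.*

*Proof.* Let $s(V,y)$ be the minimum of $\sum_uw_u$ over those $w\in[0,1]^{\mathcal U_V}$ with the following property: for each value $i$, there is a random set $T_i$ that always satisfies $\psi_i(V-T_i)\le y$ and has $\Pr[u\in T_i]\le w_u$ for all $u$. Set $C(V,y)=\lambda^{s(V,y)}$.

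*Smoothness.* A solution for $V$ restricts to a solution for any down neighbor $V'$. Conversely, add the witness to every $T_i$ and give it weight $1$, using the witness alone for values absent from $V'$. Hence $s(V',y)\le s(V,y)\le s(V',y)+1$.

*Computation.* Order the users. For each $i$, form a layered graph whose node $(k,a)$, with $0\le a\le y$, records that $a$ copies of $i$ remain among the first $k$ users. Its arcs keep or delete the next user. Distributions of $T_i$ correspond to unit flows from $(0,0)$ to the last layer, and $\Pr[u\in T_i]$ is the flow on the arcs that delete $u$. For $y<N$, this is an LP of polynomial size.

*Growth.* Let $w$ be optimal and let $\eta=8\ln(4N)$. Put each $u$ in $T$ independently with probability $\min\{1,\eta w_u\}$, and let $A=\{u:\eta w_u\ge1\}$. Consider a value with residual demand $r=\psi_i(V-A)-y>0$. For $u\notin A$, let $a_u$ be the number of copies of $i$ held by $u$, divided by $r$ and capped at $1$.

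Every outcome of $T_i$ has $\sum_{u\in T_i\setminus A}a_u\ge1$, so $\sum_{u\notin A}a_uw_u\ge1$. Hence $\sum_{u\in T\setminus A}a_u$ has mean at least $\eta$. By a Chernoff bound, it is below $1$ with probability at most $e^{-\eta/8}=1/(4N)$. When it is at least $1$, we have $\psi_i(V-T)\le y$. Also $|T|\le2\eta s(V,y)$ with probability at least $\frac12$. So some set of at most $2\eta s(V,y)$ users brings $F_\infty$ down to $y$.

Take $\rho=\lceil2\eta q\ln(\Gamma(D+1))\rceil$. If $y<F_\infty(V)-\Delta_\rho$, then $2\eta s(V,y)>\rho$, and so $C(V,y)\ge\Gamma(y+1)$. Thus $C$ grows at scale $\Delta_\rho$. Apply Theorem 4.3 and Lemma 3.2. □

## 6 LOWER BOUNDS

All instances in this section have $\ell=1$, and all hypotheses are taken against randomized algorithms.

In *Gap-3SAT$(d,\alpha)$*, the input has $n$ clauses, each on three distinct variables, and each variable occurs in at most $d$ clauses. The task is to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least $\alpha n$ clauses. We use two standard hypotheses.

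- *Gap-ETH* [13, 28] states that, for some constants $d,\alpha,\kappa_0>0$, this problem has no $O(2^{\kappa_0n})$-time algorithm.
- *ETH* [22] states that 3SAT has no subexponential-time algorithm. By the quasi-linear PCP theorem [12], it implies that, for some $d,\alpha>0$, the gap problem has no $2^{O(n^{5/6})}$-time algorithm.

### 6.1 Distinct Count

We turn a formula into an instance on which the mechanism's error reveals the answer. For a far formula, no small set of users erases many values, so the mechanism must be accurate. For a satisfiable formula, a small set of users controls a large random part of the count, so privacy forces the mechanism to be inaccurate.

**Lemma 6.1.** *Fix $d$ and $\alpha$, and let $w=\lceil n^{1/3}\rceil$. There are a constant $\beta\in(0,1)$ and a randomized reduction from Gap-3SAT$(d,\alpha)$ that builds a graph $G$ in time $2^{O(n/w)}$ such that, with probability $1-o(1)$:*

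1. *if the formula is satisfiable, $G$ has a clique of size $16w$;*
2. *if the formula is far, every $w$ vertices of $G$ contain more than $\beta w^2$ non-adjacent pairs.*

*Proof.* An *atom* is a clause together with one of its seven satisfying local assignments. Two atoms *conflict* if they give some variable different values. Set $\Lambda=10/\alpha$, $s=\lceil\Lambda n/w\rceil$, and $P=ws\in[\Lambda n,2\Lambda n]$.

The graph has $32w\cdot7^s$ vertices. Each vertex has $s$ slots, filled with independent uniform atoms. Two vertices are adjacent if no atom of one conflicts with an atom of the other.

Given a satisfying assignment, each vertex agrees with it with probability $7^{-s}$. The agreeing vertices form a clique of expected size $32w$, so a Chernoff bound gives the first claim.

Now let the formula be far, and fix $w$ vertices. Let $X$ be the set of variables that receive both values among their $P$ atoms, and let $\chi=\alpha/(14d)$. We bound the probabilities of two events.

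*Event 1: $|X|\le\chi n$.* Choose an assignment that agrees with all $P$ atoms outside $X$. Each of these atoms either agrees with the assignment or has a clause that meets $X$. Of the $7n$ possible atoms, at most $(1-\alpha)n+7d\chi n=(1-\alpha/2)n$ have this property. There are at most $3n$ variables, and so at most $64^n$ choices of $X$ and the assignment. The event therefore has probability at most

$$64^n\Big(\frac{1-\alpha/2}7\Big)^P\le64^ne^{-5n}7^{-P}\le2^{-n}7^{-P}.$$

*Event 2: $|X|>\chi n$, and at most $\beta w^2$ pairs are non-adjacent.* Take a union bound over the at most $2^{w^2}$ possible sets $H$ of non-adjacent pairs. For fixed $H$, call a pair of slots *eligible* if both lie in one vertex or their vertices form a pair of $H$. For large $n$, there are at most $(\beta w^2+w)s^2\le2\beta P^2$ eligible pairs.

Each variable in $X$ supplies an eligible pair whose clauses both contain it. A slot is used by at most three of these pairs. So we can greedily select $k=\lceil\chi n/5\rceil$ disjoint eligible pairs, each having clauses that share a variable. A fixed pair has this property with probability at most $3d/n$, independently for disjoint pairs. The event therefore has probability at most

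$$2^{w^2}\Big(\frac{2e\beta P^2}k\cdot\frac{3d}n\Big)^k\le2^{w^2}\Big(\frac{120e\,d\Lambda^2\beta}\chi\Big)^k\le2^{-n}7^{-P}.$$

The last step holds for a small enough constant $\beta$, since $k\ge\chi n/5$, $P\le2\Lambda n$, and $w^2=o(n)$.

If the $w$ vertices violate the second claim, one of the two events occurs. There are at most $(32w)^w7^P=2^{o(n)}7^P$ choices of the vertices, so a union bound finishes the proof. □

The next lemma is an application of the Kleitman–Winston method [23].

**Lemma 6.2.** *Suppose $G$ satisfies the second conclusion of Lemma 6.1, and let $r\le w/2$. Then any set of at most $\rho$ vertices contains at most $(\rho+1)^{\lceil\beta^{-1}\ln\rho\rceil}\binom wr$ cliques of size $r$.*

*Proof.* By averaging over its $w$-subsets, any set $W$ with $|W|\ge w$ has at least a $\beta$ fraction of non-adjacent pairs. So some vertex of $W$ has at most $(1-\beta)|W|$ neighbors in $W$.

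Let $J_b$ be the largest number of cliques of any one size $j\le r$ in a set of size at most $\min\{\rho,w(1-\beta)^{-b}\}$. Then $J_0\le\binom wr$. For $b\ge1$, repeatedly remove a vertex as above until fewer than $w$ remain. A clique either lies in the remainder, or consists of its first removed vertex and a clique among that vertex's neighbors at the time of removal. Hence $J_b\le\binom wr+\rho J_{b-1}$, and by induction $J_b\le(\rho+1)^b\binom wr$. Take $b=\lceil\beta^{-1}\ln\rho\rceil$. □

**Theorem 6.3.** *Consider $\varepsilon$-DP mechanisms for distinct count that are $(\rho,c)$-down neighborhood optimal with $\rho,c\le(\frac1\varepsilon\log D)^{O(1)}$.*

1. *Under Gap-ETH, there are constants $\kappa,\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, no such mechanism runs in time $O((ND)^{\kappa/\varepsilon})$.*
2. *Under ETH, no such mechanism runs in time $\mathrm{poly}(N,D,1/\varepsilon)$.*

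*Proof.* Let $n^{-1/6}\le\varepsilon\le\frac1{100}$, with $n$ large. Build $G$ by Lemma 6.1, and let $|G|$ be its number of vertices. Set $r=\lceil32\varepsilon w\rceil$, so that $n^{1/6}\le r\le w/2$. Set $D=|G|^r=2^{O(\varepsilon n)}$. Then $\rho,c\le n^{O(1)}$.

Let $B$ be the bound in Lemma 6.2, and let $A=\binom{16w}r\ge16^r\binom wr$. Then

$$A/B\ge16^r\cdot2^{-O(\log^2n)}\ge8^r.$$

Keep each $r$-clique of $G$ independently with probability $1/B$. The users of $V$ are the vertices, and each holds the names of the kept cliques that contain it. A set of users erases a value exactly when it contains the clique. Let $E=\lceil(\rho+1)\log_2(|G|+1)\rceil+6=n^{O(1)}$. Run the mechanism $M$, and answer "satisfiable" if and only if

$$|M(V)-F_0(V)|>cE.$$

*Far formulas.* Inside a fixed set of at most $\rho$ users, the number of kept cliques is binomial with mean at most $1$. By a Chernoff bound, it exceeds $E$ with probability at most $2^{-E}$. There are at most $(|G|+1)^\rho$ such sets. So with probability $1-o(1)$, we have $\mathcal L(V,\rho)\le\Delta_\rho(V)\le E$. By optimality, we answer correctly with probability at least $\frac23-o(1)$.

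*Satisfiable formulas.* Fix a clique $Q$ of size $16w$. Condition on the choices for all $r$-cliques not contained in $Q$, and let $V_0$ be the instance that they form. Then $F_0(V)=F_0(V_0)+Y$, where $Y\sim\mathrm{Bin}(A,1/B)$. The variance of $Y$ is at least $8^r/2$, so each of its point masses is $O(8^{-r/2})$.

Every outcome $V$ differs from $V_0$ only in the data of $Q$, and $16\varepsilon w\le r/2$. Apply group privacy to each outcome and average. Since $Y$ is independent of $M(V_0)$,

$$\begin{aligned}
\Pr\big[|M(V)-F_0(V)|\le cE\big]&\le e^{r/2}\Pr\big[|M(V_0)-F_0(V_0)-Y|\le cE\big]\\
&\le e^{r/2}(2cE+1)\cdot O(8^{-r/2})=o(1).
\end{aligned}$$

So we answer correctly with probability $1-o(1)$. A constant number of repetitions therefore decides Gap-3SAT.

The construction time and $N$ are both $2^{O(\varepsilon n)}$, with constants that depend only on $d$ and $\alpha$. In the first case of the theorem, the total time is $O(2^{O((\varepsilon+\kappa)n)})$, which contradicts Gap-ETH when $\kappa$ and $\varepsilon_0$ are small enough. In the second case, taking $\varepsilon=n^{-1/6}$ gives time $2^{O(n^{5/6})}$. □

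### 6.2 Maximum Frequency

Let $\mathrm{dom}(G)$ be the size of a smallest dominating set. Chen and Lin [11] proved that, for every constant $g\ge1$, distinguishing $\mathrm{dom}(G)\le k$ from $\mathrm{dom}(G)>gk$ is W[1]-hard. Under ETH, it therefore has no $\varphi(k)\cdot\mathrm{poly}(n)$-time algorithm on $n$-vertex graphs, for any computable $\varphi$.

**Theorem 6.4.** *Fix $\varepsilon\in(0,\frac12]$ and $a\ge1$. Under ETH, no $\varepsilon$-DP mechanism for maximum frequency runs in time $\mathrm{poly}(N,D)$ and is $(a\ln D,c)$-down neighborhood optimal for a finite $c$.*

*Proof.* We solve the problem above for $g=\lceil24a\varepsilon\rceil$. If $n$ is bounded by a constant or by $e^{2\varepsilon k}$, use brute force. Otherwise let $G'$ consist of $h=\lfloor\ln n/(2\varepsilon k)\rfloor$ disjoint copies of $G$. Then $G'$ has at most $n^2$ vertices, and

$$\frac{\ln n}{4\varepsilon}\le hk\le\frac{\ln n}{2\varepsilon}.$$

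The vertices of $G'$ serve as both users and values. Set $D=n^6$, and draw $z$ uniformly from $\{1,\dots,n\}$. For each vertex $v$, distribute $n^5+z$ copies of the value $v$ over its closed neighborhood. Every member but the last gets an independent uniform share in $\{1,\dots,n^4\}$. The last gets the remainder, which is positive. Run $M$ and test whether it outputs $F_\infty(V)=n^5+z$.

If $\mathrm{dom}(G)>gk$, then $\mathrm{dom}(G')>ghk\ge a\ln D$. Deleting at most $a\ln D$ users leaves some value untouched, so $\mathcal L(V,a\ln D)=0$. The test passes with probability at least $\frac23$.

If $\mathrm{dom}(G)\le k$, fix a dominating set $T$ of $G'$ with $|T|\le hk$. In $V-T$, at least one share of each value is missing. If the last share is missing, the remaining shares are independent of $z$. Otherwise, condition on all the random shares except one missing share. The last share is then uniform on an interval of $n^4$ integers, translated by $z$.

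Changing $z$ therefore changes the distribution of $V-T$ by at most $n^2\cdot n/n^4=1/n$ in total variation. Hence $M(V-T)$ equals $n^5+z$ with probability at most $2/n$. By group privacy, the test passes with probability at most $e^{\varepsilon hk}\cdot2/n\le2/\sqrt n$. This separates the two cases in polynomial time. □

## 7 FUTURE WORK

Theorem 5.7 is limited to $\ell=1$. For larger $\ell$, lowering a single frequency is already a partial vertex cover problem, and we do not know a tractable relaxation that is both smooth and accurate enough. For distinct count, the exponent is now known up to a constant factor for fixed $\ell$, but the best optimality ratio achievable in that time is not. It would also be useful to learn whether real databases have few balanced sets, in which case LP (2) might be solved by column generation far faster than our worst-case bound suggests.

## REFERENCES

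[1] M. Afzali, H. Ashtiani, and A. Smith. 2026. Private evaluation of high-dimensional functions. arXiv:2610.24477.

[2] H. Asi and J. C. Duchi. 2020. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*.

[3] A. Atserias, M. Grohe, and D. Marx. 2013. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42.

[4] P. Berman and G. Schnitger. 1992. On the complexity of approximating the independent set problem. *Inf. Comput.* 96.

[5] M. Braverman, Y. K. Ko, A. Rubinstein, and O. Weinstein. 2017. ETH hardness for densest-$k$-subgraph with perfect completeness. In *SODA*.

[6] G. Brown, E. Linder, M. Majid, and V. Singhal. 2026. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

[7] L. Cai, S. M. Chan, and S. O. Chan. 2006. Random separation: A new method for solving fixed-cardinality optimization problems. In *IWPEC*.

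[8] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. 2000. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*.

[9] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. 2017. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*.

[10] S. Chen and S. Zhou. 2013. Recursive mechanism: Towards node differential privacy and unrestricted joins. In *SIGMOD*.

[11] Y. Chen and B. Lin. 2019. The constant inapproximability of the parameterized dominating set problem. *SIAM J. Comput.* 48.

[12] I. Dinur. 2007. The PCP theorem by gap amplification. *J. ACM* 54.

[13] I. Dinur. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

[14] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. 2022. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*.

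[15] W. Dong and K. Yi. 2023. Universal private estimators. In *PODS*.

[16] C. Dwork and A. Roth. 2014. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9.

[17] A. Epasto, X. Lyu, and P. Manurangsi. 2026. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209.

[18] J. Fang, W. Dong, and K. Yi. 2022. Shifted Inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*.

[19] M. Grohe and D. Marx. 2014. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11.

[20] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

[21] S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan. 2023. Robustness implies privacy in statistical estimation. In *STOC*.

[22] R. Impagliazzo and R. Paturi. 2001. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62.

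[23] D. J. Kleitman and K. J. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Math.* 41.

[24] A. Knop and T. Steinke. 2023. Counting distinct elements under person-level differential privacy. In *NeurIPS*.

[25] S. G. Kolliopoulos and N. E. Young. 2005. Approximation algorithms for covering/packing integer programs. *J. Comput. Syst. Sci.* 71.

[26] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. 2025. Privately evaluating untrusted black-box functions. In *STOC*.

[27] J. Liu and K. Talwar. 2019. Private selection from private candidates. In *STOC*.

[28] P. Manurangsi and P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*.

[29] P. Manurangsi, A. Rubinstein, and T. Schramm. 2021. The strongish planted clique hypothesis and its consequences. In *ITCS*.

[30] D. Marx. 2008. Closest substring problems with small distances. *SIAM J. Comput.* 38.

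[31] K. Nissim, S. Raskhodnikova, and A. Smith. 2007. Smooth sensitivity and sampling in private data analysis. In *STOC*.

[32] J. Ullman. 2013. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In *STOC*.
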